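# Global Convergence of the Thick-Restart Block Lanczos Method under Suitable Adaptive or Random Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restarted Lanczos method with one starting vector is known to converge to prescribed numbers of the largest and smallest eigenvalues of a symmetric matrix. For the block method, the known global theorem gives only convergence to some eigenvalues. We show that the choice of restart points decides the matter. In exact arithmetic, the thick-restart block Lanczos method converges to the wanted extremal eigenvalues, with multiplicities, from every starting block whose Krylov space contains the wanted eigenvectors, under either of two rules with bounded storage. The first is a deterministic test on the off-diagonal blocks, with tolerances tending to zero. The second chooses cycles of one block step and longer cycles at random, and gives convergence with probability one. Selection by largest modulus is also covered. For the deterministic test with a tolerance of the order of the spectral gaps, we bound the number of cycles by a polynomial in the inverse gap, with logarithmic dependence on the starting block. Random lengths $d$ and $2d$ suffice as well, if the block size is one or the unwanted eigenvalues are simple (for selection by modulus, their moduli). In contrast, every periodic schedule that keeps only the wanted Ritz vectors fails for some matrix and some admissible start.

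## 1 Introduction

Consider the computation of a few extremal eigenvalues of a large symmetric matrix $A$. The standard tool is the Lanczos method with implicit or thick restarts [14, 17]. Its block version [8, 19] is used when eigenvalues may be multiple. A small residual shows that a computed pair is close to an eigenpair, but it does not show that this eigenpair is a wanted one. Guaranteeing this is the task of a global convergence theorem.

For one starting vector, such theorems go back to Karush [12] and Sorensen [14]. Aishima [1] removed Sorensen's assumption on the off-diagonal entries, and treated the $k_1$ largest and $k_2$ smallest eigenvalues with arbitrary restart points. For the block method, Crouzeix, Philippe and Sadkane [7] and Aishima [1] proved that the Ritz values converge to eigenvalues, without identifying the limits. Rate estimates such as [18] identify the limits only under assumptions on where the Ritz values already lie. Selection by largest modulus, which is the default in MATLAB's `eigs` and the usual rule after a shift-and-invert transformation, is not covered by [1, 14] for indefinite matrices, even with one vector. See [5] for a recent account of restarting, and [9] for failure in the nonsymmetric case.

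In this paper we prove global convergence of the thick-restart block method, for both selection rules, with suitably chosen restart points. The only assumption on the starting block is the necessary one: its Krylov space must contain the wanted eigenvectors. The results are as follows.

- The method converges to the wanted eigenvalues whenever some off-diagonal blocks tend to zero (Theorem 2).
- A deterministic rule enforces this without extra products with $A$. Random restart lengths enforce it almost surely, if cycles of length one that keep only the wanted vectors, and longer cycles, both have probabilities bounded below (Theorem 3). No assumption on gaps or multiplicities is needed.
- If the deterministic test is applied at bounded intervals with a tolerance below half the relevant gaps, the number of cycles has an explicit bound (Theorem 4).
- The random lengths $1$ and $2$ can be replaced by $d$ and $2d$, for block size one or under a simplicity assumption on the unwanted eigenvalues (Theorem 5).
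- No periodic schedule that keeps only the wanted vectors is globally convergent. With constant length and selection by modulus, failure can occur on an open set of starting vectors (Theorem 6).

The main tool is a counterpart of the monotonicity of the Ritz values. We compress $A$ to the orthogonal complement of everything that is stored at a restart. Above the discarded Ritz values, the eigenvalues of this compression can only move down (Lemma 2).

Several ideas come from restarted conjugate gradients. Akaike [2] and Forsythe [10] showed that with constant length $d$ the limiting residuals involve at most $2d$ eigenvalues. Lemmas 6 and 7 are block substitutes for this fact. Pronzato, Wynn and Zhigljavsky [13] exploited it by switching between lengths one and two, and [3, 4] break repetitive restart patterns in order to gain speed. Colbrook, Stepaniants and Townsend [6, §3] prove an eventual monotonicity of the extreme zeros of a dual polynomial. Their result concerns one vector, constant length and no retained Ritz vectors, and is the closest relative of Lemma 2 that we know.

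Section 2 describes the method, and Section 3 recalls Aishima's theorem. Section 4 gives properties that hold for all restart points. Section 5 proves global convergence, and Section 6 bounds the number of cycles. Sections 7 and 8 treat longer random cycles and periodic schedules.

**Notation and assumptions.** Arithmetic is exact. The matrix $A\neq O$ is real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and $\Delta=2\|A\|$. For a subspace $X$, let $P_X$ be the orthogonal projector onto $X$ and $A_X=P_XA|_X$ the compression. The eigenvalues of $A_X$ are the Ritz values of $X$. We write $n_X(s)$ for the number of them that exceed $s$, and $n(s)$ for the number of eigenvalues of $A$ that exceed $s$. Finally,

$$\mathcal K^d(A,X)=X+AX+\dots+A^{d-1}X,\qquad \beta(X)=\|(I-P_X)AP_X\|.$$

## 2 Thick-restart block Lanczos method

The $k\ge1$ *wanted* eigenvalues, and likewise the wanted Ritz values, are selected by one of two rules. Multiplicities are counted, and ties are broken arbitrarily.

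- **(E)** The $k_1$ largest and the $k_2$ smallest, where $k=k_1+k_2$.
- **(M)** The $k$ of largest modulus.

---

**Algorithm 1** The thick-restart block Lanczos method

Initialization: pick an $N\times b$ matrix $V$, and set $U_0=\{0\}$, $F_0=\operatorname{span}V$.

**for** $\ell=0,1,\dots$ **do**

1. Choose a length $d_\ell\ge1$. Set $W_\ell=W_\ell(d_\ell)$, where $W_\ell(d)=U_\ell+\mathcal K^d(A,F_\ell)$.
2. Compute the Ritz values $\theta_1^{(\ell)}\ge\theta_2^{(\ell)}\ge\cdots$ of $W_\ell$ and orthonormal Ritz vectors.
3. Let $U_{\ell+1}$ be spanned by the $k$ wanted Ritz vectors and possibly by further Ritz vectors. The others are discarded, and $Y_{\ell+1}$ denotes their span.
4. Set $F_{\ell+1}=(W_\ell+AW_\ell)\ominus W_\ell$.

**end for**

---

We assume that the first cycle is long enough that $\dim W_0\ge k$. A cycle is *plain* if it keeps only the $k$ wanted vectors. Put

$$S_\ell=U_\ell\oplus F_\ell=W_\ell(1),\qquad Z_\ell=S_\ell^\perp .$$

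The residuals of all Ritz pairs of $W_\ell$ lie in $F_{\ell+1}$. Hence

$$AU_\ell\subset S_\ell\subset W_\ell,\qquad W_\ell(d+1)=W_\ell(d)+AW_\ell(d),\qquad \dim F_{\ell+1}\le\dim F_\ell\le b. \tag{1}$$

The norm of the $d$th off-diagonal block generated in cycle $\ell$ is $\beta(W_\ell(d))$. We write

$$\beta_\ell=\min_{1\le d\le d_\ell}\beta(W_\ell(d)).$$

We say that Algorithm 1 *converges* if the residuals of the wanted Ritz pairs tend to zero and the wanted Ritz values tend to the wanted eigenvalues. Under (M), the second requirement refers to the ordered moduli. Every limit point of the wanted Ritz vectors is then an orthonormal system of $k$ wanted eigenvectors. The following condition is therefore necessary.

- **(V)** The space $\operatorname{span}\{V,AV,A^2V,\dots\}$ contains an orthonormal system of $k$ wanted eigenvectors.

Equivalently, the projection of $V$ onto each eigenspace has rank at least the number of wanted copies of that eigenvalue. Almost every $V$ satisfies (V) if no eigenvalue is wanted more than $b$ times.

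**Remark 1.** For $b=1$, Algorithm 1 is the implicitly restarted Lanczos method with exact shifts. For $k=b$, rule (E) and plain cycles, it coincides with the explicitly restarted method [1, Algorithm 3] as long as the residuals of the kept Ritz vectors span $F_\ell$. Indeed, in that case $W_\ell=\mathcal K^{d_\ell+1}(A,U_\ell)$. If they do not span $F_\ell$, the thick restart still keeps all of $F_\ell$, and our theorems concern this form. Loss of rank in the block Lanczos process is allowed and simply reduces $\dim F_\ell$. ■

**Remark 2.** The iteration stays in the invariant subspace named in (V). In Sections 4–7 we assume (V) and restrict $A$ to this subspace, which preserves the wanted eigenvalues. After the restriction, no eigenvector is orthogonal to $F_0$, and for $b=1$ all eigenvalues are simple. ■

## 3 Convergence analysis by Aishima

In the present notation, the known result reads as follows.

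**Theorem 1** ([1, Theorems 4 and 5]). *Use rule (E) and plain cycles of arbitrary lengths. If $b=1$ and the starting vector has components along the wanted eigenvectors, then the Ritz values converge to the wanted eigenvalues, where multiple eigenvalues are counted once. For the explicitly restarted block method with $k=b$, the kept Ritz values converge to eigenvalues of $A$.* ■

The proof of the first assertion writes each restart as a scalar polynomial filter and compares its values at different eigenvalues. With blocks, the filter has matrix coefficients. Under (M), one would have to compare its values on opposite sides of its zeros. Theorem 6 shows that the first assertion is false in both of these settings. We therefore use an argument without filters.

## 4 Convergence properties of the thick restart

In this section the lengths and the additional kept vectors are arbitrary. The first lemma is a quantitative form of [7, §2] and [1, Lemmas 2 and 3]. Let $\rho_\ell$ be the sum of the squared residual norms of the $k$ wanted Ritz pairs of $W_\ell$.

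**Lemma 1.** *If $\dim X=q$ and $X+AX\subset W$, then the sum of the $q$ largest Ritz values of $W$ is at least*

$$\operatorname{tr}A_X+\Delta^{-1}\|(I-P_X)AP_X\|_F^2. \tag{2}$$

*In Algorithm 1, $\sum_\ell\rho_\ell\le k\Delta^2$. The wanted Ritz values under (E), and their ordered moduli under (M), converge monotonically.*

*Proof.* A singular value decomposition gives an orthonormal basis $u_i$ of $X$ with $(I-P_X)Au_i=\sigma_iv_i$. The vectors $v_i$ with $\sigma_i>0$ are orthonormal and lie in $W\ominus X$. The larger Ritz value $\nu_i$ of $\operatorname{span}\{u_i,v_i\}$ satisfies

$$(\nu_i-u_i^TAu_i)(\nu_i-v_i^TAv_i)=\sigma_i^2 ,$$

so $\nu_i\ge u_i^TAu_i+\sigma_i^2/\Delta$. The corresponding Ritz vectors, together with the $u_i$ for which $\sigma_i=0$, are orthonormal. Ky Fan's maximum principle gives (2).

Under (E), let $g_\ell$ be the sum of the $k_1$ largest Ritz values of $W_\ell$ minus the sum of the $k_2$ smallest. Applying (2) to $A$ and to $-A$ gives $g_{\ell+1}\ge g_\ell+\rho_\ell/\Delta$. Under (M), let $g_\ell$ be the sum of the $k$ largest moduli. This is the maximum of the preceding expression over $k_1+k_2=k$, so the same inequality holds. In both cases $|g_\ell|\le k\Delta/2$, which bounds $\sum\rho_\ell$.

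The last assertion follows from $U_{\ell+1}\subset W_{\ell+1}$ and the interlacing of eigenvalues or singular values. □

Call $t$ a *ceiling* if no Ritz value greater than $t$ is ever discarded.

**Lemma 2.** *Let $C_\ell=(W_\ell+AW_\ell)^\perp$. Then*

$$Z_{\ell+1}=Y_{\ell+1}\oplus C_\ell,\qquad A_{Z_{\ell+1}}=A_{Y_{\ell+1}}\oplus A_{C_\ell},\qquad C_\ell+AC_\ell\subset Z_\ell. \tag{3}$$

*If $t$ is a ceiling and $s\ge t$, then $n_{U_\ell}(s)$ is nondecreasing in $\ell$, $n_{Z_\ell}(s)$ is nonincreasing in $\ell$, and*

$$n_{U_\ell}(s)+n_{Z_\ell}(s)\le n(s). \tag{4}$$

*Proof.* The whole space is the orthogonal sum of $U_{\ell+1}$, $Y_{\ell+1}$, $F_{\ell+1}$ and $C_\ell$. Both $C_\ell$ and $AC_\ell$ are orthogonal to $W_\ell$, which contains $Y_{\ell+1}$ and $S_\ell$. This proves (3).

Since $n_{Y_{\ell+1}}(s)=0$, interlacing gives

$$n_{U_{\ell+1}}(s)=n_{W_\ell}(s)\ge n_{U_\ell}(s),\qquad n_{Z_{\ell+1}}(s)=n_{C_\ell}(s)\le n_{Z_\ell}(s).$$

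By (1), the compression of $A$ to $U_\ell\oplus Z_\ell$ is $A_{U_\ell}\oplus A_{Z_\ell}$. Interlacing now gives (4). □

A small off-diagonal block gives an inequality in the opposite direction.

**Lemma 3.** *If $t$ is a ceiling and $s\ge t$, then $n(s+\beta_\ell)\le n_{U_{\ell+1}}(s)+n_{Z_\ell}(s)$.*

*Proof.* Choose $X=W_\ell(d)$ with $d\le d_\ell$ and $\beta(X)=\beta_\ell$. Then $\|A-A_X\oplus A_{X^\perp}\|=\beta_\ell$, so Weyl's inequality gives $n(s+\beta_\ell)\le n_X(s)+n_{X^\perp}(s)$. Now use $X\subset W_\ell$ and $X^\perp\subset Z_\ell$. □

Next we show that no eigenvector above a ceiling can be lost. Let $\lambda>t$ be an eigenvalue with eigenspace $E$. Choose $\delta\in(0,\Delta]$ such that $\lambda$ has distance at least $\delta$ from $t$ and from all different eigenvalues. Put $\kappa=\Delta/\delta$ and

$$\omega_\ell=\min_{x\in E,\ \|x\|=1}\|P_{S_\ell}x\|,\qquad \psi_\ell=\min\{\delta/2,\ \operatorname{dist}(\lambda,\operatorname{spec}A_{Z_\ell})\}.$$

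By Remark 2, $\omega_0>0$.

**Lemma 4.** *(i) For all $\ell$, we have $\omega_{\ell+1}\ge\omega_\ell/\kappa$.*

*(ii) Suppose $n_{U_\ell}(s)+n_{Z_\ell}(s)=n(\lambda)$ for some $s\ge\lambda+\delta/2$. Then $A_{Z_\ell}$ has no eigenvalue in $(\lambda,s]$, and*

$$\tfrac13\,\delta\,\omega_\ell^2\le\psi_\ell\le6\kappa^2\delta\,\omega_\ell^2. \tag{5}$$

*Proof.* (i) Let $x\in E$, and let $(\mu,y)$ be a discarded Ritz pair. From $Ay=\mu y+P_{F_{\ell+1}}Ay$ we get $(\lambda-\mu)y^Tx=y^TAP_{F_{\ell+1}}x$. Hence $\|P_{Y_{\ell+1}}x\|\le\kappa\|P_{F_{\ell+1}}x\|$, and

$$\|P_{S_\ell}x\|^2\le\|P_{U_{\ell+1}}x\|^2+\|P_{Y_{\ell+1}}x\|^2\le\kappa^2\|P_{S_{\ell+1}}x\|^2 .$$

(ii) We omit the index $\ell$. The first assertion follows from (4) at the level $\lambda$.

For the lower bound we may assume $\psi<\delta/2$. Then $A_Z$ has a unit eigenvector $y$ with eigenvalue $\lambda-\psi$. The eigenvectors of $A_U\oplus A_Z$ with eigenvalues above $s$ span a space $H$ of dimension $n(\lambda)$. No nonzero vector of $H$ is orthogonal to all eigenvectors of $A$ with eigenvalues above $\lambda$. Thus there is $g\in H$ such that $v=y+g$ is orthogonal to all of them. With $v_-=v-P_Ev$, we obtain

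$$\delta\|v_-\|^2\le v^T(\lambda I-A)v\le\psi-\tfrac\delta2\|g\|^2 .$$

It follows that

$$\operatorname{dist}(y,E)^2\le(\|g\|+\|v_-\|)^2\le 3\left(\tfrac12\|g\|^2+\|v_-\|^2\right)\le3\psi/\delta .$$

Let $x\in E$ be a unit vector maximizing $|x^Ty|$. Since $y\perp S$, we have $\omega^2\le1-(x^Ty)^2=\operatorname{dist}(y,E)^2$. This proves the lower bound.

For the upper bound, take a unit vector $x=x_S+x_Z\in E$ with $\|x_S\|=\omega$. From $(\lambda I-A)x=0$ we get

$$x_Z^T(\lambda I-A)x_Z=x_S^T(\lambda I-A)x_S\le\Delta\|x_S\|^2 \tag{6}$$

and $\|(\lambda I-A_Z)x_Z\|\le\Delta\omega$. Write $x_Z=x_++x_-$, where $x_+$ is the spectral component for the eigenvalues of $A_Z$ above $\lambda$. These eigenvalues exceed $\lambda+\delta/2$. Hence $\|x_+\|\le2\kappa\omega$ and $x_+^T(A_Z-\lambda I)x_+\le2\kappa\Delta\omega^2$. By (6), $\psi\|x_-\|^2\le(1+2\kappa)\Delta\omega^2$. Therefore

$$\psi=\psi(\|x_-\|^2+\|x_+\|^2+\omega^2)\le\left((1+2\kappa)\kappa+2\kappa^2+\tfrac12\right)\delta\omega^2\le6\kappa^2\delta\omega^2 .$$

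□

We can now describe every failure of the algorithm. We set $\theta_j^{(\ell)}=-\infty$ if $j>\dim W_\ell$.

**Lemma 5.** *Suppose Algorithm 1 does not converge. Then, after replacing $A$ by $-A$ if necessary, there are a ceiling $t$, an index $j$ and a rational $\sigma\in(t,\lambda_j)$ such that*

$$\theta_i^{(\ell)}\to\lambda_i\ \ (i<j),\qquad \theta_j^{(\ell)}\le\sigma\ \text{ for all }\ell,\qquad n_{Z_\ell}(\sigma)=0\ \text{ for all large }\ell. \tag{7}$$

*Proof.* If $t$ is a ceiling and $\lambda_j>t$, then $\max\{\theta_j^{(\ell)},t\}$ is nondecreasing and at most $\lambda_j$. Call $\lambda_j$ *missed* if the limit is smaller than $\lambda_j$.

Suppose first that no eigenvalue above a ceiling is missed, for $A$ or for $-A$. We show that the algorithm converges. The residuals tend to zero by Lemma 1.

Under (E) with $k_1\ge1$, the number $t=\lim\theta_{k_1}^{(\ell)}$ is a ceiling. For $j\le k_1$, either $\lambda_j>t$, or $t\le\lim\theta_j^{(\ell)}\le\lambda_j\le t$. In both cases $\theta_j^{(\ell)}\to\lambda_j$. The lower end is treated in the same way.

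Under (M), the limit $t$ of the $k$th largest Ritz modulus is a ceiling for both $A$ and $-A$. All eigenvalues of modulus greater than $t$ are therefore limits of Ritz values, with multiplicities. Each remaining wanted Ritz modulus has a limit at least $t$, and is bounded by the corresponding eigenvalue modulus, which is at most $t$. So the algorithm converges in this case too.

Hence some eigenvalue is missed. Let $j$ be the least missed index for the ceiling in question, and put $\lambda=\lambda_j$. For large $\ell$ we have $n_{U_\ell}(\lambda+\delta/2)=n(\lambda)$. By (4), $n_{Z_\ell}(\lambda)=0$, and by Lemma 4, $\psi_\ell>0$. Thus all eigenvalues of $A_{Z_\ell}$ are smaller than $\lambda$. Fix one such $\ell$. Choose a rational $\sigma<\lambda$ above these eigenvalues and above $\lim_{\ell}\max\{\theta_j^{(\ell)},t\}$. By Lemma 2, the equality $n_{Z_\ell}(\sigma)=0$ persists for all later $\ell$. □

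## 5 Global convergence with adaptive or random restarts

**Theorem 2.** *Assume (V), and use rule (E) or (M). If $\liminf_{\ell\to\infty}\beta_\ell=0$, then Algorithm 1 converges.*

*Proof.* Otherwise (7) and Lemma 3 give $n(\sigma+\beta_\ell)\le j-1$ for all large $\ell$. This means $\beta_\ell\ge\lambda_j-\sigma>0$, a contradiction. □

Small off-diagonal blocks are produced by consecutive cycles of length one.

**Lemma 6.** *If the cycles $\ell_1,\dots,\ell_2$ are plain and have length one, then*

$$\sum_{\ell=\ell_1}^{\ell_2}\beta(W_\ell(2))^2\le(k+b)\Delta^2 .$$

*Proof.* Let $\gamma_\ell=\|P_{Z_\ell}AP_{F_\ell}\|_F^2$, so that $0\le\gamma_\ell\le b\Delta^2$. In a plain cycle of length one, $W_\ell=S_\ell$ and $P_{Z_\ell}AP_{U_\ell}=O$. Hence

$$\gamma_\ell=\|P_{F_{\ell+1}}AP_{W_\ell}\|_F^2=\rho_\ell+\|P_{Y_{\ell+1}}AP_{F_{\ell+1}}\|_F^2 .$$

Moreover $C_\ell=W_\ell(2)^\perp$ and $P_{C_\ell}AP_{W_\ell}=O$. By (3),

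$$\gamma_{\ell+1}=\gamma_\ell-\rho_\ell+\|P_{C_\ell}AP_{F_{\ell+1}}\|_F^2\ge\gamma_\ell-\rho_\ell+\beta(W_\ell(2))^2 .$$

Sum over $\ell$ and use Lemma 1. □

This suggests the following rule, which may be started at any $\ell\ge1$.

---

**Algorithm 2** A sweep with tolerance $\eta>0$

1. While $\beta(W_\ell(2))>\eta$, perform a plain cycle with $d_\ell=1$ and increase $\ell$.
2. Perform one cycle with $d_\ell\ge2$. This ends the sweep.

---

By Lemma 6, a sweep has at most $1+(k+b)\Delta^2/\eta^2$ cycles. The test needs the product of $A$ with the block $W_\ell(2)\ominus W_\ell(1)$. If the cycle is cut at length one, this block is $F_{\ell+1}$, and the next cycle needs the same product. So no product with $A$ is wasted.

We also consider random restarts that satisfy the following condition for some integer $d\ge1$.

- **(R$_d$)** There is $p>0$ such that for every $\ell\ge1$, given the preceding cycles, cycle $\ell$ is plain of length $d$ with probability at least $p$, and has length at least $2d$ with probability at least $p$.

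For example, plain cycles with independent lengths uniform on $\{1,\dots,m\}$, $m\ge2$, satisfy (R$_1$). With the remaining probability one may follow any heuristic, such as dynamic thick restarting [15].

**Theorem 3.** *Let $A$ be any symmetric matrix, let $k$ and $b$ be arbitrary, use rule (E) or (M), and assume (V).*

*(a) If Algorithm 1 contains infinitely many sweeps whose tolerances tend to zero, then it converges. The cycles between the sweeps are arbitrary.*

*(b) Under (R$_1$), Algorithm 1 converges with probability one.*

*Proof.* The last cycle of a sweep has $\beta_\ell\le\eta$. Thus (a) follows from Theorem 2.

For (b) we use Lévy's extension of the Borel–Cantelli lemma [16, §12.15]. It states that, almost surely, events adapted to a filtration occur infinitely often whenever the sum of their conditional probabilities given the past diverges. Under (R$_d$), it shows that each of the following holds almost surely.

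- **(P1)** There are arbitrarily long runs of plain cycles of length $d$, starting arbitrarily late.
- **(P2)** If a given property of $(U_\ell,F_\ell)$ holds for infinitely many $\ell$, then it holds for infinitely many $\ell$ with $d_\ell\ge2d$.

Let $d=1$, and let $\eta>0$ be rational. By (P1) and Lemma 6, $\beta(W_\ell(2))\le\eta$ infinitely often. By (P2), $\beta_\ell\le\eta$ infinitely often. Thus $\liminf\beta_\ell=0$ almost surely, and Theorem 2 applies. □

## 6 A bound on the number of cycles

We state the bound for the upper end of the spectrum. Applying it to $-A$ gives the lower end. By interlacing, $\lambda_{k_1+1}$ is a ceiling under (E), and the $(k+1)$st largest eigenvalue modulus is a ceiling under (M).

**Theorem 4.** *Let $t$ be a ceiling with $q=n(t)\ge1$. Let $\delta\in(0,\Delta]$ be such that each eigenvalue above $t$ has distance at least $\delta$ from $t$ and from all different eigenvalues, and put $\kappa=\Delta/\delta$. Let $\omega>0$ be the minimum of $\|P_{F_0}x\|$ over the unit eigenvectors $x$ with eigenvalues above $t$. Suppose that among any $L$ consecutive cycles there is one with $\beta_\ell<\delta/2$. Put*

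$$B=(L+1)q^2,\qquad T=B+3q^2\kappa\left(2\ln\frac1\omega+(4B+1)\ln(5\kappa)\right).$$

*Then for all $\ell\ge T$,*

$$\sum_{j=1}^q\left(\lambda_j-\theta_j^{(\ell)}\right)\le\frac{q\delta}{2}\left(1-\frac1{2\kappa}\right)^{\ell-T}.$$

*Proof.* Let $\nu_1>\dots>\nu_r$ be the distinct eigenvalues above $t$. Put $s_i=\nu_i-\delta/2$ for $1\le i\le r$, and $s_0=\nu_1+\delta/2$.

*Step 1: counting.* The integer $\Phi_\ell=\sum_{i=1}^r n_{U_\ell}(s_i)$ is nondecreasing and at most $\Phi^*=\sum_{i=1}^r n(s_i)\le q^2$. Call $\ell$ *balanced* if (4) is an equality at every $s_i$.

Suppose (4) is strict at $s_i$. Choose $\ell'\in[\ell,\ell+L-1]$ with $\beta_{\ell'}<\delta/2$. Then $n(s_i+\beta_{\ell'})=n(s_i)$, and Lemmas 2 and 3 give

$$n_{U_{\ell'+1}}(s_i)\ge n(s_i)-n_{Z_\ell}(s_i)>n_{U_\ell}(s_i).$$

Thus $\Phi_{\ell+L}>\Phi_\ell$ whenever $\ell$ is not balanced.

Call $\ell$ *quiet* if $\Phi_{\ell+L+1}=\Phi_\ell$. Each residue class modulo $L+1$ contains at most $q^2$ indices that are not quiet, so there are at most $B$ such indices. The quiet indices with a given value of $\Phi$ form an interval, which we call a *stretch*. There are at most $q^2+1\le B$ stretches. If $\ell$ is quiet, then $\ell$ and $\ell+1$ are balanced and have the same counts $n_U(s_i)$ and $n_Z(s_i)$.

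*Step 2: a uniform lower bound on the overlaps.* Fix $i$, and define $\omega_\ell$ and $\psi_\ell$ for $\lambda=\nu_i$. At balanced indices, Lemma 4(ii) applies with $s=s_{i-1}$.

During a stretch, including its last step, $a=n_{Z_\ell}(\nu_i)=n_{Z_\ell}(s_{i-1})$ is constant. We have $\psi_\ell=\nu_i-\max\{\tau,s_i\}$, where $\tau$ is the $(a+1)$st largest eigenvalue of $A_{Z_\ell}$, or $-\infty$ if there is none. By Lemma 2, $\psi_\ell$ does not decrease during the stretch. By (5), $\omega_\ell$ therefore loses at most a factor $\sqrt{18}\,\kappa\le5\kappa$ over any initial part of it.

Every other step loses at most a factor $\kappa$, by Lemma 4(i). Hence $\omega_\ell\ge\omega(5\kappa)^{-2B}$ for all $\ell$. At balanced indices this gives

$$\psi_\ell\ge\tfrac13\,\delta\,\omega^2(5\kappa)^{-4B}. \tag{8}$$

*Step 3: the length of a stretch.* We use a form of Temple's inequality. Let $0\le\psi\le\delta/2$ and $D=A-(\nu_i-\psi)I$. The matrix

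$$(A-\nu_iI)(A-(\nu_i-\delta)I)=D^2+(\delta-2\psi)D-\psi(\delta-\psi)I$$

is positive semidefinite. Therefore

$$\|y\|=1,\quad y^TDy\le0\quad\Longrightarrow\quad\|Dy\|^2\ge\psi\delta/2. \tag{9}$$

Consider a stretch with $\Phi<\Phi^*$, and let $i$ be the least index with $n_{Z_\ell}(s_i)>0$. At every index of the stretch, and at the index following it, the largest eigenvalue of $A_{Z_\ell}$ is $\tau_\ell=\nu_i-\psi_\ell$, with $\psi_\ell<\delta/2$.

Let $\ell$ belong to the stretch. Since $\tau_{\ell+1}>t$, (3) provides a unit vector $y\in C_\ell$ with $y^TAy=\tau_{\ell+1}\le\tau_\ell$ and $Ay=A_{Z_\ell}y$. The operator $M=\tau_\ell I-A_{Z_\ell}$ satisfies $O\preceq M\preceq\Delta I$. By (9),

$$\psi_\ell\delta/2\le\|My\|^2\le\Delta\,y^TMy=\Delta(\psi_{\ell+1}-\psi_\ell).$$

Thus $\psi_{\ell+1}\ge(1+\frac1{2\kappa})\psi_\ell$. By (8) and $\ln(1+\frac1{2\kappa})\ge\frac1{3\kappa}$, the stretch has at most $3\kappa(2\ln(1/\omega)+(4B+1)\ln(5\kappa))$ indices. There are at most $q^2$ such stretches. So $\Phi_{\ell_*}=\Phi^*$ for some $\ell_*\le T$.

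*Step 4: the final phase.* For $\ell\ge\ell_*$ and $j\le q$ we have $0\le\lambda_j-\theta_j^{(\ell)}<\delta/2$. By (9), the squared residual norm of the $j$th Ritz pair is at least $(\lambda_j-\theta_j^{(\ell)})\delta/2$. These $q$ Ritz vectors are kept. Applying (2) to their span and $W_{\ell+1}$ shows that each cycle multiplies the sum of the errors by at most $1-\frac1{2\kappa}$. □

Suppose that sweeps with tolerance $\delta/3$ are used, with at most $m$ other cycles before each sweep. By Lemma 6 we may take $L=m+1+\lceil9(k+b)\kappa^2\rceil$, and so

$$T=O\left(q^2\kappa\ln(1/\omega)+q^4\kappa\,(m+(k+b)\kappa^2)\ln(5\kappa)\right).$$

Multiple eigenvalues are allowed, and the order $N$ does not appear. We do not claim that the powers of $q$ and $\kappa$ are sharp.

## 7 Global convergence without short cycles

Cycles of length one can be avoided under a mild condition, stated for the original matrix.

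- **(S)** Under (E), every unwanted eigenvalue of $A$ is simple. Under (M), the square of every unwanted eigenvalue is a simple eigenvalue of $A^2$.

**Theorem 5.** *Let $d\ge1$, use rule (E) or (M), and assume (V) and (R$_d$). If $b=1$ or (S) holds, then Algorithm 1 converges with probability one.*

The proof rests on a deterministic lemma.

**Lemma 7.** *Assume that $b=1$ or (S) holds, and that the iteration satisfies (P1) and (7). Then $n_{W_\ell(2d)}(\sigma)\ge j$ for infinitely many $\ell$.*

*Proof.* Let $\lambda=\lambda_j$, and take $E$ and $\delta$ as in Lemma 4. Put $a=(\lambda-\sigma)/(\lambda-\sigma+\Delta)$. Fix $\varepsilon\in(0,\delta)$ with

$$8\Delta\varepsilon/(a\delta)<\lambda-\sigma. \tag{10}$$

The matrix $G=(\lambda+\varepsilon)I-A$ is nonsingular, and $\|G\|\le2\Delta$. We use the inner product $\langle v,w\rangle=v^T|G|^{-1}w$, with norm $|\cdot|$. The symbols $\perp$, $\ominus$ and $P_X$ keep their Euclidean meaning.

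*Step 1: passage to a limit.* The dimension of $F_\ell$ is eventually constant. It is positive, since $\beta_\ell\ge\lambda-\sigma$ for large $\ell$ by (7) and Lemma 3. Let $c_\ell\in[0,1]$ be the cosine of the smallest angle between $F_\ell$ and $F_{\ell+1}$ with respect to $\langle\cdot,\cdot\rangle$.

A run of $L\ge3$ plain cycles of length $d$ contains cycles $\ell-1,\ell,\ell+1$ with $c_{\ell+1}-c_\ell\le1/(L-2)$. By (P1) and compactness, there is a sequence of such indices $\ell\to\infty$, with $L\to\infty$, along which

$$U_{\ell+i}\to\hat U_i,\quad W_{\ell+i}\to\hat W_i\quad(i=0,1),\qquad F_{\ell+i}\to\hat F_i\quad(i=0,1,2).$$

The limiting cosines satisfy $\hat c_1\le\hat c_0$. Write $c=\hat c_0$.

By Lemma 1, each $\hat U_i$ is an invariant subspace of dimension $k$. By (7), its eigenvalues above $\sigma$ are exactly $\lambda_1,\dots,\lambda_{j-1}$. Hence $A\preceq\lambda I$ on $\hat U_i^\perp$, and $E\cap\hat U_i^\perp\neq\{0\}$. Also $A\preceq\sigma I$, as a quadratic form, on $(\hat U_i\oplus\hat F_i)^\perp$. Relation (6) therefore gives

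$$\|P_{\hat F_i}x\|^2\ge a\|x\|^2\qquad(x\in E\cap\hat U_i^\perp,\ i=0,1). \tag{11}$$

*Step 2: $\hat U_0=\hat U_1$.* Both spaces lie in $\hat W_0$.

Suppose $b=1$, and let $f$ span $\hat F_0$. If $\mathcal K^d(A,f)$ were invariant, then by (11) it would contain the eigenvector for $\lambda$. The space $\hat W_0$ would then have $j$ Ritz values at least $\lambda$, contrary to (7). So $f,\dots,A^df$ are independent, and $\mathcal K^d(A,f)$ contains no eigenvector. Comparing dimensions gives $\hat W_0=\hat U_0\oplus\mathcal K^d(A,f)$. Every eigenvector in $\hat W_0$ therefore lies in $\hat U_0$, and $\hat U_1=\hat U_0$.

Suppose instead that (S) holds. Under (E), let $J$ be the convex hull of the unwanted eigenvalues of the original matrix. Under (M), include their negatives. By interlacing, all discarded Ritz values lie in $J$.

Let $y\in\hat U_0\setminus\hat U_1$ be an eigenvector with eigenvalue $\mu$. Then $y-P_{\hat U_1}y$ is an eigenvector for $\mu$ in $\hat W_0\ominus\hat U_1=\lim Y_{\ell+1}$, so $\mu\in J$. By the last assertion of Lemma 1, $\hat U_1$ contains an eigenvector for $\mu$, or under (M) for $\mu$ or $-\mu$. By (S) it is a multiple of $y$, a contradiction.

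Write $U=\hat U_0=\hat U_1$.

*Step 3: $\hat F_0\perp\hat W_1$.* Since $A^iS_\ell\subset W_\ell\perp F_{\ell+1}$ for $i<d$, we have

$$\mathcal K^d(A,F_{\ell+1})\perp S_\ell. \tag{12}$$

Write a unit vector of $W_{\ell+1}$ as $w=u+v$, with $u\in U_{\ell+1}$ and $v\in\mathcal K^d(A,F_{\ell+1})$. Then $P_{U_\ell}u=P_{U_\ell}w$. By Step 2, $\|u\|\le2$ for large $\ell$ in our sequence. Thus $\|P_{F_\ell}w\|\le2\|P_{F_\ell}P_{U_{\ell+1}}\|\to0$.

*Step 4: the angle is small.* We now work in $U^\perp$, where $G$ is positive definite. Let $x$ be a unit vector of $E'=E\cap U^\perp$. By (11) there are $f\in\hat F_0$ and $f'\in\hat F_1$ with $P_{E'}f=P_{E'}f'=x$ and $\|f\|^2,\|f'\|^2\le1/a$. Then $|f|^2\ge1/\varepsilon$ and $|f-f'|^2\le4/(a\delta)$. Therefore

$$1-c^2\le4\varepsilon/(a\delta). \tag{13}$$

Also $c<1$, because $\hat F_0\perp\hat F_1$.

*Step 5: a vector with a large Rayleigh quotient.* Let $Q_i=\hat W_i\ominus U$. Let $\Pi_i$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector of $U^\perp$ onto $\hat W_i^\perp$. Its kernel is $GQ_i$. Since $\hat F_i\subset Q_i$ and $GQ_i\subset Q_i\oplus\hat F_{i+1}$, it maps $\hat F_i$ into $\hat F_{i+1}$.

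Choose $f_0\in\hat F_0$ and $f_1\in\hat F_1$ with $|f_0|=|f_1|=1$ and $\langle f_0,f_1\rangle=c$. Since $\hat F_1\subset\hat W_0^\perp$, the vector $\Pi_0f_0$ is the projection of $f_0$ onto $\hat F_1$. Hence $\Pi_0f_0=cf_1$.

Similarly $|\Pi_1f_1|\le\hat c_1\le c$. By Step 3, $f_0$ lies in the range of $\Pi_1$, so $\langle\Pi_1f_1,f_0\rangle=c$. The equality case of the Cauchy–Schwarz inequality gives $\Pi_1f_1=cf_0$. Thus

$$f_0-cf_1\in GQ_0,\qquad f_1-cf_0\in GQ_1 .$$

Put $h=f_0+f_1\ne0$. Adding these relations shows that $z=G^{-1}h$ lies in $Q_0+Q_1$. Since $f_0\perp f_1$, we have $\|h\|^2=\|f_0-f_1\|^2\le2\Delta|f_0-f_1|^2$. By the Cauchy–Schwarz inequality, (13) and (10),

$$\frac{z^TGz}{z^Tz}=\frac{h^TG^{-1}h}{h^TG^{-2}h}\le\frac{\|h\|^2}{|h|^2}\le2\Delta\,\frac{1-c}{1+c}\le2\Delta(1-c^2)<\lambda-\sigma .$$

So the Rayleigh quotient of $z$ for $A$ exceeds $\sigma$.

The vector $z$ and the eigenvectors in $U$ for $\lambda_1,\dots,\lambda_{j-1}$ span a $j$-dimensional subspace of $\hat W_0+\hat W_1$ on which $A-\sigma I$ is positive definite. Approximating a basis gives such a subspace of $W_\ell+W_{\ell+1}$ for all large $\ell$ in our sequence. By (1), $W_\ell+W_{\ell+1}\subset W_\ell(2d)$. □

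*Proof of Theorem 5.* Almost surely, (P1) holds, and (P2) holds for each of the countably many properties "$n_{W_\ell(2d)}(\sigma)\ge j$" with rational $\sigma$, for both $A$ and $-A$. Suppose the algorithm fails on this event. Lemmas 5 and 7 and (P2) give an $\ell$ with $d_\ell\ge2d$ and $n_{W_\ell(2d)}(\sigma)\ge j$. Then $\theta_j^{(\ell)}>\sigma$, contrary to (7). □

## 8 Failure of periodic restarts

Finally we show that a fixed periodic pattern cannot replace the rules above. Let $k=b$, and let $m_0,m_1,\ldots\ge2$ be a periodic sequence of integers. We use plain cycles with $d_0=m_0$ and $d_\ell=m_\ell-1$ for $\ell\ge1$, so that $W_\ell$ consists of $m_\ell$ blocks.

**Theorem 6.** *For every such periodic schedule, the following hold.*

*(i) Let $k=b=1$ and use rule (M). There are a matrix whose eigenvalues have distinct moduli, and a starting vector orthogonal to no eigenvector, for which the wanted Ritz pair converges to an unwanted eigenpair. If $m_\ell$ is constant, this happens for a nonempty open set of starting vectors.*

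*(ii) Let $k_1=b=2$, $k_2=0$, and use rule (E). There are a matrix with simple eigenvalues, and a block $V$ orthogonal to no eigenvector, for which $\theta_1^{(\ell)}\le\lambda_2$ for all $\ell$. Moreover, the projection of $V$ onto the span of the two wanted eigenvectors has full rank.*

We use the *bare iteration*, in which $b=1$ and all Ritz vectors are discarded. A cycle of length $e$ replaces $f$ by a multiple of $P(A)f$. Here $P$ is the monic orthogonal polynomial of degree $e$ for the spectral measure $w$ of $f$, and its zeros are the Ritz values. Up to scaling, $w$ is replaced by $P^2w$.

**Lemma 8.** *For every periodic sequence of lengths $e_\ell\ge1$, there is a finitely supported positive measure, with more than $\max e_\ell$ atoms, which the bare iteration reproduces up to scaling after a whole number of periods.*

*Proof.* For constant length $e$ this is Forsythe's two-cycle [10]. Take $e+1$ distinct nodes $\alpha_i$ and a vector $f$ without zero entries. The next vector has entries proportional to $1/(f_i\prod_{l\ne i}(\alpha_i-\alpha_l))$. So two cycles return a multiple of $f$.

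Now let the sequence be nonconstant, with period $e_1,\dots,e_r$. It suffices to treat one cyclic rotation. We may therefore assume that $e_r$ is maximal and $e_{r-1}<e_r$. Then $e_{i+1}+\dots+e_r>e_i$ for every $i<r$.

We construct disjoint sets $\Lambda_i$ of $e_i$ real points. Let $P_i$ be the monic polynomial with zero set $\Lambda_i$. Choose $\Lambda_r$ arbitrarily. For $i=r-1,\dots,1$, let $\Lambda_i$ consist of $e_i$ zeros of

$$h_i(\zeta)=\sum_{j>i}\sum_{\alpha\in\Lambda_j}\frac{1}{\alpha-\zeta}\prod_{i<l<j}P_l(\alpha)^{-2}.$$

This is possible because $h_i$ has a simple zero between any two consecutive poles.

Put $R_i=P_1\cdots P_i$, $R_0=1$ and $R=R_r$. For small $\varepsilon$, each zero $\alpha$ of $R$ gives two nearby points $\alpha^\pm$ with $R(\alpha^\pm)=\pm\varepsilon$. For $\alpha\in\Lambda_j$, let $w$ assign to $\alpha^\pm$ the mass $\frac12(1\pm c_\alpha)R_{j-1}(\alpha)^{-2}$, where $c_\alpha=0$ unless $j=r$. Consider the equations

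$$\int\frac{R_i(\xi)^2}{\xi-\zeta}\,dw(\xi)=0\qquad(\zeta\in\Lambda_i,\ 1\le i\le r), \tag{14}$$

whose integrands are polynomials. The unknowns are the points of $\Lambda_1,\dots,\Lambda_{r-1}$ and the numbers $c_\zeta$, $\zeta\in\Lambda_r$.

Divide the equations with $i=r$ by $\varepsilon$. They remain smooth at $\varepsilon=0$, since $R=\pm\varepsilon$ at the atoms. At $\varepsilon=0$ the system becomes

$$h_i(\zeta)=0\quad(\zeta\in\Lambda_i,\ i<r),\qquad c_\zeta R'(\zeta)R_{r-1}(\zeta)^{-2}=0\quad(\zeta\in\Lambda_r).$$

The constructed points, with all $c_\zeta=0$, solve this system. The function $h_i$ depends only on $\Lambda_{i+1},\dots,\Lambda_r$. Hence the Jacobian at this solution is triangular with nonzero diagonal. The implicit function theorem gives a solution of (14), with positive masses, for small $\varepsilon>0$.

The polynomials $P_i(\xi)/(\xi-\zeta)$, $\zeta\in\Lambda_i$, span all polynomials of degree less than $e_i$. Thus (14) says that $P_i$ is the orthogonal polynomial for $R_{i-1}^2w$. After one period the measure is $R^2w=\varepsilon^2w$. It has $2(e_1+\dots+e_r)$ atoms. □

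*Proof of Theorem 6.* (i) Apply Lemma 8 to $e_\ell=m_\ell-1$. Realize the measure by a diagonal matrix $A_0$ with distinct entries and a unit vector $f_*$ without zero entries. After a shift, $A_0$ is positive definite. The finitely many Ritz values of the periodic orbit lie strictly between the extreme eigenvalues of $A_0$.

Choose $\nu<0$ such that $|\nu|$ is smaller than the largest eigenvalue of $A_0$, but larger than its other eigenvalues and all these Ritz values. Set

$$A=[\nu]\oplus A_0,\qquad v(s,f)=\left(1,\ s(A_0-\nu I)^{-1}f\right),\qquad\|f\|=1 .$$

For $s\ne0$,

$$\mathcal K^{e+1}(A,v(s,f))=\operatorname{span}\{v(s,f)\}+\left(\{0\}\oplus\mathcal K^e(A_0,f)\right).$$

The right side depends smoothly on $(s,f)$ near $s=0$ and the relevant point of the periodic orbit. At $s=0$ its Ritz values are $\nu$ and the zeros of $P$, and $\nu$ has strictly the largest modulus. The wanted Ritz vector can therefore be written as $(1,s\,g(s,f))$ with $g$ smooth.

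We have $g(0,f)\in(A_0-\nu I)^{-1}f+\mathcal K^e(A_0,f)$, and the Galerkin condition gives $(A_0-\nu I)g(0,f)\perp\mathcal K^e(A_0,f)$. Hence

$$(A_0-\nu I)g(0,f)=P(A_0)f/P(\nu).$$

So each cycle is a smooth map $(s,f)\mapsto(s',f')$. On $s=0$ it is the bare iteration, and there $\partial s'/\partial s=\|P(A_0)f\|/|P(\nu)|$.

Let $R$ be the product of the polynomials along the periodic orbit of measures. Then $|R|$ has a constant value $\varepsilon>0$ on the spectrum of $A_0$. Traversing this orbit twice gives a smooth map $\Psi$ with fixed point $(0,f_*)$. At this point, the $s$-component of $\Psi$ has differential $\gamma\,ds$, where $\gamma=\varepsilon^2/R(\nu)^2$. The smallest eigenvalue of $A_0$ lies between $\nu$ and the zeros of $R$, so $0<\gamma<1$.

The stable manifold theorem [11, §5] gives a local manifold through a fixed point of a smooth map, tangent to the spectral subspace for the eigenvalues of modulus less than one. Orbits on it remain nearby and converge to the fixed point. Neither hyperbolicity nor invertibility is required.

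Here $ds$ is a left eigenvector for $\gamma$, so it does not vanish on that spectral subspace. The manifold therefore contains points with $s\ne0$ arbitrarily near $(0,f_*)$. For these points $v(s,f)$ has no zero entry, and the wanted Ritz pair converges to the eigenpair for $\nu$.

For constant length, $\Psi(0,f)=(0,f)$ for all $f$ near $f_*$. Near the fixed point, $\Psi$ then satisfies $|s'|\le\gamma'|s|$ and $\|f'-f\|\le C|s|$, with $\gamma'<1$. Every orbit starting sufficiently near the fixed point remains near it, and $s\to0$. The nonzero multiples of the corresponding vectors $v(s,f)$, $s\ne0$, form an open set.

(ii) We first construct a diagonal matrix $A_0$ with distinct entries, and a vector $f$ without zero entries, such that the bare iteration with lengths $d_0,d_1,\dots$ has all its Ritz values at most some $\mu<\lambda_{\max}(A_0)$.

If the schedule is nonconstant, take the measure $w$ of Lemma 8 for $d_1,d_2,\dots$. It has more than $d_0$ atoms. Let $P$ be monic with $d_0$ zeros chosen among those of $\zeta\mapsto\int(\xi-\zeta)^{-1}dw(\xi)$. By partial fractions, $P$ is the orthogonal polynomial of degree $d_0$ for $w/P^2$. Starting from this measure, the first cycle leads to $w$. Only finitely many Ritz values occur, and all lie below the largest node.

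If the schedule is constant, take any such $A_0$ and $f$ of order greater than $d_0$. Let $\tau_\ell$ be the largest Ritz value of $Z_\ell$ in the bare iteration, for which (3) remains valid. Since $d_{\ell+1}\le d_\ell$, the argument for (12) gives $Y_{\ell+2}=W_{\ell+1}\subset Z_\ell$. By (3), $\tau_{\ell+2}\le\max\{\tau_\ell,\tau_{\ell+1}\}$. Neither $Z_0$ nor $W_0$ contains an eigenvector, so $\mu=\max\{\tau_0,\tau_1\}<\lambda_{\max}(A_0)$. The Ritz values of $W_\ell$ are at most $\tau_{\ell+1}\le\mu$.

Now let $A_1$ be diagonal of order at least two. Choose its entries distinct, below $\lambda_{\max}(A_0)$, and above both $\mu$ and the other eigenvalues of $A_0$. Let $v$ have no zero entry, and set

$$A=A_0\oplus A_1,\qquad V=\begin{pmatrix}f&0\\0&v\end{pmatrix}.$$

This block has the stated rank properties. By induction, all subspaces in Algorithm 1 split according to the direct sum. The second part of $W_\ell$ has dimension at least two, and all its Ritz values exceed $\mu$. Both kept vectors therefore come from the second part, while the first part performs the bare iteration. Hence $\theta_1^{(\ell)}\le\lambda_{\max}(A_1)=\lambda_2$ for all $\ell$. □

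The starting blocks in (ii) are special. We have not decided whether, under rule (E) with a constant restart length, the block method converges from almost every starting block.

## References

[1] K. Aishima: Global convergence of the restarted Lanczos method and Jacobi-Davidson method for symmetric eigenvalue problems, METR 2013–27, University of Tokyo, 2013. Journal version: *Numer. Math.*, vol. 131 (2015), pp. 405–423. Numbering refers to the report.

[2] H. Akaike: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, vol. 11 (1959), pp. 1–16.

[3] A. H. Baker, E. R. Jessup, and Tz. V. Kolev: A simple strategy for varying the restart parameter in GMRES(m), *J. Comput. Appl. Math.*, vol. 230 (2009), pp. 751–761.

[4] A. Breuer: New filtering strategies for implicitly restarted Lanczos iteration, *Electron. Trans. Numer. Anal.*, vol. 45 (2016), pp. 16–32.

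[5] A. A. Casulli, D. Kressner, and N. Shao: Lanczos with compression for symmetric eigenvalue problems, arXiv:2602.20948, 2026.

[6] M. J. Colbrook, G. Stepaniants, and A. Townsend: A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659, 2026.

[7] M. Crouzeix, B. Philippe, and M. Sadkane: The Davidson method, *SIAM J. Sci. Comput.*, vol. 15 (1994), pp. 62–76.

[8] J. K. Cullum: The simultaneous computation of a few of the algebraically largest and smallest eigenvalues of a large, symmetric, sparse matrix, *BIT*, vol. 18 (1978), pp. 265–275.

[9] M. Embree: The Arnoldi eigenvalue iteration with exact shifts can fail, *SIAM J. Matrix Anal. Appl.*, vol. 31 (2009), pp. 1–10.

[10] G. E. Forsythe: On the asymptotic directions of the s-dimensional optimum gradient method, *Numer. Math.*, vol. 11 (1968), pp. 57–76.

[11] M. W. Hirsch, C. C. Pugh, and M. Shub: *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, 1977.

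[12] W. Karush: An iterative method for finding characteristic vectors of a symmetric matrix, *Pacific J. Math.*, vol. 1 (1951), pp. 233–248.

[13] L. Pronzato, H. P. Wynn, and A. Zhigljavsky: A dynamical-system analysis of the optimum s-gradient algorithm, in *Optimal Design and Related Areas in Optimization and Statistics*, Springer, 2009, pp. 39–80.

[14] D. C. Sorensen: Implicit application of polynomial filters in a k-step Arnoldi method, *SIAM J. Matrix Anal. Appl.*, vol. 13 (1992), pp. 357–385.

[15] A. Stathopoulos, Y. Saad, and K. Wu: Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods, *SIAM J. Sci. Comput.*, vol. 19 (1998), pp. 227–245.

[16] D. Williams: *Probability with Martingales*, Cambridge University Press, 1991.

[17] K. Wu and H. Simon: Thick-restart Lanczos method for large symmetric eigenvalue problems, *SIAM J. Matrix Anal. Appl.*, vol. 22 (2000), pp. 602–616.

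[18] M. Zhou, A. V. Knyazev, and K. Neymeyr: Angle-free cluster robust Ritz value bounds for restarted block eigensolvers, *Numer. Linear Algebra Appl.*, vol. 32 (2025).

[19] Y. Zhou and Y. Saad: Block Krylov–Schur method for large symmetric eigenvalue problems, *Numer. Algorithms*, vol. 47 (2008), pp. 341–359.
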